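\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}

\title{A Direct Proof of the General Learning Bound\\ for Covariate and Concept Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general learning bound of Chen and Xia controls the target error of a Lipschitz learner by its source error, a covariate shift and a $\gamma^{*}$-concept shift. Its existing proof glues a family of optimal label couplings into a coupling of the two joint distributions, which requires these couplings to exist and to be selected measurably. We show that the construction can be dropped. We compare the two conditional errors at a fixed pair of covariates, and then average this scalar inequality over $\gamma^{*}$. The proof takes a few lines, uses only elementary integration, and gives the full theorem, with the same constants, on general metric spaces.
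\end{abstract}

\section{Introduction}

A model is often trained on one distribution, the source domain, and used on another, the target domain. The two may differ in how covariates are distributed (X shift) and in how labels depend on covariates (Y$\mid$X shift). A learning bound states how much error each difference can add.

The classical bound of \citet{ben2010theory} measures X shift through the hypothesis class, and later bounds use optimal transport \citep{redko2017theoretical,courty2017joint,shen2018wasserstein}. All of these contain a joint-error term, which \citet{zhao2019learning} replaced by an explicit Y$\mid$X shift for binary classification with deterministic labeling. Recently, \citet{chen2025general,chen2026general} defined the Y$\mid$X shift along an entropic optimal coupling $\gamma^{*}$ of the covariates. Their main theorem \citep[Theorem~3.13]{chen2026general} covers stochastic labeling, metric label spaces and all Lipschitz losses.

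This paper concerns the proof of that theorem. The only proof we know of, that of \citet{chen2026general}, carries two costs:

\begin{itemize}[leftmargin=1.6em, labelsep=0.5em]
\item \textbf{Construction.} It builds a measure on $(\X\times\Y)^2$, verifies both marginals, and then takes the measure apart again to evaluate a covariate term and a label term.
\item \textbf{Selection.} That measure is defined only once an optimal label coupling has been chosen for each pair of covariates, measurably in the pair. This rests on an existence theorem and a measurable selection theorem.
\end{itemize}

Both costs disappear if the label coupling is eliminated \emph{before} the covariates are integrated. Let $r_S(x_S)$ and $r_T(x_T)$ be the expected losses at a source point and at a target point. Every label coupling gives an upper bound on the number $r_T(x_T)-r_S(x_S)$, and this number does not depend on the coupling. We may therefore take the infimum of the bounds without choosing a coupling. The theorem is the $\gamma^{*}$-average of the resulting inequality.

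\textbf{Contributions.} The paper establishes the following:
\begin{itemize}[leftmargin=1.6em, labelsep=0.5em]
\item We prove the general learning bound at full strength from one pointwise inequality. The proof uses no gluing, optimal label coupling, measurable selection or duality theorem.
\item We confirm that the dropped step was a real restriction: the hypotheses of the theorem allow label spaces on which no optimal label coupling exists. Our proof covers these spaces too.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and reviews the existing proof, and Section~\ref{sec:theory} states the results. Appendices~\ref{app:related} and~\ref{app:tools} give related work and three elementary facts. The entire proof of the bound is in Appendices~\ref{app:pair} and~\ref{app:main}.

\section{Preliminary}
\label{sec:prelim}

\subsection{Problem Setup}
\label{sec:setup}

We keep the notation of \citet{chen2026general}. Covariates, labels and predictions lie in metric spaces $(\X,\rho_{\X})$, $(\Y,\rho_{\Y})$ and $(\Y',\rho'_{\Y})$. Each domain $U\in\{S,T\}$ consists of a covariate distribution $\D_X^U$ and a probability kernel $x\mapsto\D^U_{Y|X=x}$. Its joint distribution is $\D^U_{XY}(dx,dy)=\D^U_X(dx)\,\D^U_{Y|X=x}(dy)$. A loss $\ell:\Y\times\Y'\to\mathbb R$ and a hypothesis $h:\X\to\Y'$ give the errors
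\[
\epsilon_U(h)=\int \ell\bigl(y,h(x)\bigr)\,d\D^U_{XY}(x,y),\qquad U\in\{S,T\}.
\]

\paragraph{Conventions.} Metric spaces carry their Borel $\sigma$-algebras, products carry product $\sigma$-algebras, and $0\cdot\infty=0$. Like the original statement, ours presupposes that its terms are defined. That is, the integrands in their definitions are measurable, the coupling $\gamma^{*}$ below exists, and neither an error nor the right side of the bound has the form $\infty-\infty$. Errors and shifts may be infinite. We impose no completeness, separability or moment condition.

\subsection{X and Y$\mid$X Shifts}

Write $\Gamma(\mathbb P,\mathbb Q)$ for the set of couplings of $\mathbb P$ and $\mathbb Q$; it always contains $\mathbb P\otimes\mathbb Q$. Write $H$ for relative entropy. The next two definitions are those of \citet{chen2026general}.

\begin{definition}[X Shift]
\label{def:cov}
For $\beta\ge0$, set
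\begin{equation}
\label{eq:cov}
S_{Cov}=\inf_{\gamma\in\Gamma(\D_X^S,\D_X^T)}\Bigl\{\int\rho_{\X}\,d\gamma+\beta\,H\bigl(\gamma\bigm|\D_X^S\otimes\D_X^T\bigr)\Bigr\},
\end{equation}
and let $\gamma^{*}$ be any minimizer.
\end{definition}

\begin{definition}[$\gamma^{*}$-Y$\mid$X Shift]
\label{def:cpt}
For $x_S,x_T\in\X$, let
\begin{equation}
\label{eq:spair}
S_{pair}(x_S,x_T)=\inf\Bigl\{\int\rho_{\Y}\,d\pi \;:\; \pi\in\Gamma\bigl(\D^S_{Y|X=x_S},\D^T_{Y|X=x_T}\bigr)\Bigr\}
\end{equation}
be the Wasserstein distance $W_1$ between the two label distributions, and set $S_{Cpt}^{\gamma^{*}}=\int S_{pair}\,d\gamma^{*}$.
\end{definition}

\subsection{Existing Proof and the Gluing Construction}

\citet{chen2026general} take a minimizer $\gamma^{*}_{Y|(x_S,x_T)}$ of Eq.~\eqref{eq:spair} for every pair and form
\[
\gamma_{XY}(dx_S,dx_T,dy_S,dy_T)=\gamma^{*}(dx_S,dx_T)\,\gamma^{*}_{Y|(x_S,x_T)}(dy_S,dy_T).
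\]
Their Lemma~3.12 checks that $\gamma_{XY}$ couples the joint distributions. Their Corollary~3.10 and Lemma~3.11 bound the error gap by the covariate and label costs of such a coupling. The two costs are then computed for $\gamma_{XY}$.

\paragraph{Remark (What Gluing Requires)} The formula for $\gamma_{XY}$ needs the minimizers to exist and to form a kernel in $(x_S,x_T)$, which the existing proof leaves implicit. On Polish spaces both facts are known, by compactness and measurable selection \citep[Theorem~4.1 and Corollary~5.22]{villani2009optimal}. On general metric spaces even existence fails:

\begin{proposition}[Optimal Label Couplings May Not Exist]
\label{pro:nonexist}
There are a bounded set $\Y\subset\mathbb R^2$ with the Euclidean metric and Borel probability measures $\mathbb P,\mathbb Q$ on $\Y$ such that no coupling attains $W_1(\mathbb P,\mathbb Q)$.
\end{proposition}

Gluing nearly optimal couplings would avoid this obstacle, but they would still have to be selected measurably. Nothing below depends on this subsection.

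\section{Theoretical Results}
\label{sec:theory}

The hypotheses are those of the original theorem.

\begin{assumption}[Lipschitz Loss and Hypothesis]
\label{ass:lip}
The hypothesis $h$ is $L_h$-Lipschitz, and the loss is separately $(L_\ell,L'_\ell)$-Lipschitz: for all $y_1,y_2\in\Y$ and $y_1',y_2'\in\Y'$,
\[
\bigl|\ell(y_1,y_1')-\ell(y_2,y_2')\bigr|\le L_\ell\,\rho_{\Y}(y_1,y_2)+L'_\ell\,\rho'_{\Y}(y_1',y_2').
\]
\end{assumption}

\subsection{Conditional Errors}

\begin{definition}[Conditional Error]
For a bounded loss and $U\in\{S,T\}$, the error of $h$ at the point $x$ is
\[
r_U(x)=\int\ell\bigl(y,h(x)\bigr)\,d\D^U_{Y|X=x}(y).
\]
\end{definition}

\begin{lemma}[Pairwise Bound]
\label{lem:pair}
If Assumption~\ref{ass:lip} holds and $\ell$ is bounded, then for all $x_S,x_T\in\X$:
\begin{equation}
\label{eq:pair}
r_T(x_T)-r_S(x_S)\le L_hL'_\ell\,\rho_{\X}(x_S,x_T)+L_\ell\,S_{pair}(x_S,x_T).
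\end{equation}
\end{lemma}

\paragraph{Remark} This is the learning bound for two domains that each have a single covariate. It needs no continuity of the kernels, so $r_S$ and $r_T$ may both be discontinuous. Boundedness only keeps the left side finite, and clipping the loss removes this condition from the theorem.

\subsection{General Learning Bound}

Averaging Lemma~\ref{lem:pair} over $\gamma^{*}$ gives the theorem of Chen and Xia:

\begin{theorem}[General Learning Bound]
\label{thm:main}
Under Assumption~\ref{ass:lip}, for a bounded or unbounded loss, any $\beta\ge0$ and any minimizer $\gamma^{*}$ in Definition~\ref{def:cov}:
\begin{equation}
\label{eq:main}
\epsilon_T(h)\le\epsilon_S(h)+L_hL'_\ell\,S_{Cov}+L_\ell\,S_{Cpt}^{\gamma^{*}}.
\end{equation}
\end{theorem}

\paragraph{Remark} The proof uses the optimality of $\gamma^{*}$ only to get $\int\rho_{\X}\,d\gamma^{*}\le S_{Cov}$. Hence the same lines show, for every coupling $\gamma$ of the covariate distributions,
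\begin{equation}
\label{eq:any}
\epsilon_T(h)\le\epsilon_S(h)+\int\bigl(L_hL'_\ell\,\rho_{\X}+L_\ell\,S_{pair}\bigr)\,d\gamma.
\end{equation}
When the errors are finite, applying the theorem to both $\ell$ and $-\ell$ bounds $|\epsilon_T(h)-\epsilon_S(h)|$. This recovers the two-sided estimate that appears inside the existing proof.

\section{Conclusion}

The general learning bound is the average of its own one-point case. Conditioning first replaces the glued coupling and the selection theory behind it by an infimum over real numbers, with no loss in constants or generality. Since the two shifts are unchanged, the estimators of \citet{chen2026general} apply as before; we have not revisited their separate concentration results.

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2010)]{ben2010theory}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan.
A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.

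\bibitem[Chen and Xia(2025)]{chen2025general}
H.~Chen and L.~C. Xia.
General and estimable learning bound unifying covariate and concept shifts. arXiv:2506.12829, 2025.

\bibitem[Chen and Xia(2026)]{chen2026general}
H.~Chen and L.~C. Xia.
General quantification of covariate and concept shifts. In \emph{ICML}, 2026. arXiv:2609.11918.

\bibitem[Courty et~al.(2017)]{courty2017joint}
N.~Courty, R.~Flamary, A.~Habrard, and A.~Rakotomamonjy.
Joint distribution optimal transportation for domain adaptation. In \emph{NeurIPS}, 2017.

\bibitem[Golse(2024)]{golse2024duality}
F.~Golse.
A duality-based proof of the triangle inequality for the Wasserstein distances. \emph{La Matematica}, 3(1):196--210, 2024.

\bibitem[Kallenberg(1997)]{kallenberg1997foundations}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, 1997.

\bibitem[Nielsen and Sun(2018)]{nielsen2018chain}
F.~Nielsen and K.~Sun.
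On the chain rule optimal transport distance. arXiv:1812.08113, 2018.

\bibitem[Ollivier(2009)]{ollivier2009ricci}
Y.~Ollivier.
Ricci curvature of Markov chains on metric spaces. \emph{Journal of Functional Analysis}, 256(3):810--864, 2009.

\bibitem[Oxtoby(1980)]{oxtoby1980measure}
J.~C. Oxtoby. \emph{Measure and Category}. Springer, second edition, 1980.

\bibitem[Pflug and Pichler(2012)]{pflug2012distance}
G.~Ch. Pflug and A.~Pichler.
A distance for multistage stochastic optimization models. \emph{SIAM Journal on Optimization}, 22(1):1--23, 2012.

\bibitem[Redko et~al.(2017)]{redko2017theoretical}
I.~Redko, A.~Habrard, and M.~Sebban.
Theoretical analysis of domain adaptation with optimal transport. In \emph{ECML PKDD}, 2017.

\bibitem[R\"uschendorf(1985)]{ruschendorf1985wasserstein}
L.~R\"uschendorf.
The Wasserstein distance and approximation theorems. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 70:117--129, 1985.

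\bibitem[Shen et~al.(2018)]{shen2018wasserstein}
J.~Shen, Y.~Qu, W.~Zhang, and Y.~Yu.
Wasserstein distance guided representation learning for domain adaptation. In \emph{AAAI}, 2018.

\bibitem[Shui et~al.(2021)]{shui2021aggregating}
C.~Shui, Z.~Li, J.~Li, C.~Gagn\'e, C.~Ling, and B.~Wang.
Aggregating from multiple target-shifted sources. In \emph{ICML}, 2021. arXiv:2105.04051.

\bibitem[Villani(2009)]{villani2009optimal}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[B.~Zhao et~al.(2026)]{zhao2026flow}
B.~Zhao, J.~Cao, D.~Guo, D.~Huang, W.~Wang, T.~Tan, Y.~Sun, and Z.~Yu.
FLOW: Feature-level optimal warping for generalized remote physiological measurement. arXiv:2609.38913, 2026.

\bibitem[H.~Zhao et~al.(2019)]{zhao2019learning}
H.~Zhao, R.~Tachet des Combes, K.~Zhang, and G.~Gordon.
On learning invariant representations for domain adaptation. In \emph{ICML}, 2019.

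\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

Theorem~\ref{thm:main} and both shifts are due to \citet{chen2025general,chen2026general}; our contribution is the proof. Their gluing step is an instance of the Markov construction of \citet{ruschendorf1985wasserstein}. The infimum over $\gamma$ of the integral in Eq.~\eqref{eq:any} is a two-stage transport cost, studied as the nested distance \citep{pflug2012distance} and as chain rule optimal transport \citep{nielsen2018chain}. On Polish spaces one could deduce the theorem by citing that this cost dominates the transport cost between the joint distributions, or by citing the convexity of the optimal cost \citep[Theorem~4.8]{villani2009optimal}. This only relocates the work, since the standard proofs of those facts use gluing or the Kantorovich duality theorem. We never bound a distance between the joint distributions, and so need neither (Table~\ref{tab:compare}).

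\begin{table}[h]
\centering
\small
\caption{Ingredients required by three routes to Theorem~\ref{thm:main}.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcccc}
\toprule
Route & Optimal label & Measurable & Glued & Duality \\
 & couplings & selection & coupling & theorem \\
\midrule
\citet{chen2026general} & \checkmark & \checkmark\ (implicit) & \checkmark & \\
Convexity of $W_1$, proved by duality & & & & \checkmark \\
\textbf{This paper} & & & & \\
\bottomrule
\end{tabular}
\end{table}

The devices we use are classical. Integrating a pointwise inequality against a coupling is the easy direction of Kantorovich duality, and our proof carries it out twice, first on labels and then on covariates. Fixing a test function before averaging is familiar from the dual proof of the convexity of $W_1$ and from Lipschitz estimates for Markov kernels \citep{ollivier2009ricci}. In a similar spirit, \citet{golse2024duality} removed gluing from the proof of the Wasserstein triangle inequality, using the full duality theorem.

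Conditional errors have also appeared in domain adaptation. \citet{shui2021aggregating} condition on the label and compare class-conditional errors through $W_1$. \citet[Lemma~1]{zhao2026flow} integrate a single conditional error, assumed Lipschitz, against a coupling. Lemma~\ref{lem:pair} instead compares two different conditional errors and assumes regularity of neither.

\section{Technical Tools}
\label{app:tools}

Besides monotone convergence, the proof of the bound uses three elementary facts.

\begin{enumerate}[label=(T\arabic*), leftmargin=3em]
\item \textbf{Iterated integration} \citep[Chapter~1]{kallenberg1997foundations}. Let $\mu$ be a probability measure, $K$ a probability kernel and $g$ a bounded measurable function. Then $x\mapsto\int g(x,y)\,K_x(dy)$ is bounded and measurable, and its $\mu$-integral is the integral of $g$ under $\mu(dx)K_x(dy)$.
\item \textbf{Marginals.} If $\pi\in\Gamma(\mathbb P,\mathbb Q)$ and $u,v$ are bounded and measurable, then $\int[v(b)-u(a)]\,d\pi(a,b)=\int v\,d\mathbb Q-\int u\,d\mathbb P$. This is the definition of a coupling.
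\item \textbf{Nonnegative entropy.} For probability measures $\gamma\ll\nu$ with density $p$, we have $H(\gamma\mid\nu)=\int p\log p\,d\nu\ge\int(p-1)\,d\nu=0$. If $\gamma\not\ll\nu$, then $H(\gamma\mid\nu)=+\infty$.
\end{enumerate}

\section{Full proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}

\begin{proof}
Fix $x_S,x_T$. Since $\rho'_{\Y}(h(x_S),h(x_T))\le L_h\,\rho_{\X}(x_S,x_T)$, Assumption~\ref{ass:lip} gives, for all $y_S,y_T\in\Y$,
\[
\ell\bigl(y_T,h(x_T)\bigr)-\ell\bigl(y_S,h(x_S)\bigr)\le L_hL'_\ell\,\rho_{\X}(x_S,x_T)+L_\ell\,\rho_{\Y}(y_S,y_T).
\]
Integrate against an arbitrary $\pi\in\Gamma(\D^S_{Y|X=x_S},\D^T_{Y|X=x_T})$. By (T2),
\[
r_T(x_T)-r_S(x_S)\le L_hL'_\ell\,\rho_{\X}(x_S,x_T)+L_\ell\int\rho_{\Y}\,d\pi.
\]
Only the last integral depends on $\pi$, and its infimum is $S_{pair}(x_S,x_T)$ by Eq.~\eqref{eq:spair}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
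\label{app:main}

\begin{proof}
\textbf{Step 1: average over $\gamma^{*}$.} Suppose that $\ell$ is bounded. Then
\begin{align*}
\epsilon_T(h)-\epsilon_S(h)
&=\int\bigl[r_T(x_T)-r_S(x_S)\bigr]\,d\gamma^{*}(x_S,x_T) &&\text{by (T1) and (T2)}\\
&\le L_hL'_\ell\int\rho_{\X}\,d\gamma^{*}+L_\ell\,S_{Cpt}^{\gamma^{*}} &&\text{by Lemma~\ref{lem:pair}}\\
&\le L_hL'_\ell\,S_{Cov}+L_\ell\,S_{Cpt}^{\gamma^{*}} &&\text{by (T3), as $\gamma^{*}$ attains Eq.~\eqref{eq:cov}.}
\end{align*}

\noindent\textbf{Step 2: clip an unbounded loss.} The loss $\ell_n=\max\{-n,\min\{\ell,n\}\}$ is bounded. It satisfies Assumption~\ref{ass:lip} with the same constants because clipping is $1$-Lipschitz, so Eq.~\eqref{eq:main} holds for $\ell_n$. By monotone convergence for the positive and negative parts, the errors under $\ell_n$ tend to the errors under $\ell$. The shifts do not involve the loss, so letting $n\to\infty$ gives Eq.~\eqref{eq:main}.
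\end{proof}

\subsection{Proof of Proposition~\ref{pro:nonexist}}

This example serves only the comparison in Section~\ref{sec:prelim}. It uses the standard device of restricting Lebesgue measure to a non-measurable set.

\begin{proof}
Partition $[0,1]$ into sets $A_0,A_1$ such that every Borel set contained in either one is Lebesgue-null. A Bernstein set and its complement give such a partition \citep[Chapter~5]{oxtoby1980measure}. Let $\Y=(A_0\times\{0\})\cup(A_1\times\{1\})$.

A Borel subset $E$ of $\Y$ meets $A_0\times\{0\}$ in $(B\cap A_0)\times\{0\}$ for some Borel $B\subseteq[0,1]$. Two choices of $B$ differ by a Borel set contained in $A_1$, which is null. Hence $\mathbb P(E)=\mathrm{Leb}(B)$ is well defined. Disjoint sets $E$ likewise give sets $B$ with null overlaps, so $\mathbb P$ is a probability measure concentrated on $A_0\times\{0\}$. Define $\mathbb Q$ on $A_1\times\{1\}$ in the same way.

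Since $A_0\cap A_1=\varnothing$, every coupling has $\rho_{\Y}>1$ almost surely, and so has cost greater than $1$. Now partition $[0,1]$ into $n$ intervals of length $1/n$, and let $E_k$ be the part of $\Y$ whose first coordinate lies in the $k$-th interval. Then $n\sum_k\mathbb P|_{E_k}\otimes\mathbb Q|_{E_k}$ is a coupling of cost at most $\sqrt{1+n^{-2}}$. Therefore $W_1(\mathbb P,\mathbb Q)=1$, and no coupling attains it.
\end{proof}

\end{document}
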